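\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\sgn{\operatorname{sgn}}
\def\E{\mathbb{E}}
\def\MI{\mathcal{I}}
\def\D{\mathcal{D}}

\begin{document}

\title{The least possible state concentration in isotropically connected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A randomly connected network of $n$ binary threshold neurons sends many states to the same successor. For independent Gaussian couplings, Toyoizumi and Huang used this state concentration to predict the structure of attractors. We determine how far it can be reduced within the class of isotropic ensembles, whose law is unchanged when all incoming weight vectors are rotated together. Starting from a uniformly random state, the mean entropy of the next state is at most $(S_*+o(1))n$ in every such ensemble, and Haar orthogonal couplings attain this value. The constant solves an explicit scalar variational problem. Numerically $S_*\approx0.654$, against $0.587$ for Gaussian couplings and $\ln2$ for a random Boolean network. The theorem holds whenever there are at most as many outputs as inputs. In this range it proves, for the mutual information of the binary perceptron, an optimality conjecture of Shinzato and Kabashima. Among ensembles that are also invariant under rotations of the outputs, and with couplings redrawn at each step, orthogonal couplings further minimize the exponential rate of the probability that two trajectories merge within any fixed number of steps.
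\end{abstract}

\maketitle

\section{Introduction}

A neuron reduces thousands of synaptic inputs to one decision, so a recurrent circuit tends to forget where its activity came from. Randomly connected networks are the standard setting in which to study such collective effects~\cite{SCS}. When the neurons are binary and are updated in parallel without noise, forgetting has a simple form: different states have the same successor, and their trajectories never separate again. This is called state concentration~\cite{Amari}.

For independent Gaussian couplings, simulations show exponentially long cycles~\cite{GRY}. Bastolla and Parisi~\cite{BP} and Toyoizumi and Huang~\cite{TH} explained this by treating the overlap of two states as a Markov process. In their theory the probability of concentration grows from $2^{-n}$ to about $e^{-0.536n}$ in one step and settles near $e^{-0.455n}$. The last exponent fixes the predicted length and number of cycles. In a random Boolean network, where every state has an independent uniform successor, the exponent stays at $-\ln2$. It is natural to ask how much of this difference can be removed by choosing the couplings better.

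One step of the network is also a learning problem, in which the state is an unknown binary weight vector and the rows of the coupling matrix are the examples. For independent entries, the information in the outputs was computed by Gy\"orgyi~\cite{Gy} and established rigorously by Barbier et al.~\cite{BKMMZ}. Shinzato and Kabashima~\cite{SK} treated matrices with Haar singular vectors by the replica method. They conjectured that orthogonalized examples are optimal and posed the proof as a problem. The rigorous formulas for correlated matrices that we know of require a factor with independent entries or a Gaussian signal~\cite{BMMK,MLKZ}, or else a linear channel at high temperature~\cite{LFSW}. None of them covers binary states, sign outputs and an orthogonal matrix.

In this work we solve the one-step optimization over all isotropic ensembles. No assumption is made on the singular values or on the angles between the weight vectors of different neurons.

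There are three results. First, every isotropic ensemble loses on average at least $(\ln2-S_*-o(1))n$ of entropy in the first step, for an explicit $S_*<\ln2$. Second, Haar orthogonal couplings lose exactly this amount. Together these prove the conjecture of Ref.~\cite{SK} for the mutual information with binary weights and at most as many examples as weights. Third, for couplings redrawn at each step, orthogonal couplings give the smallest concentration exponent at every fixed time, among ensembles invariant under rotations on both sides. We prove no statement about cycle lengths themselves.

Section~\ref{Model} introduces the ensembles. Section~\ref{Theory} states the main theorem and derives it from three lemmas. Sections~\ref{Stcon} and~\ref{Att} treat state concentration and the Markovian theory of attractors, and Sec.~\ref{Conc} concludes. The lemmas are proved in the appendices.

\section{Model definition}
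\label{Model}

A state $\sigma\in\{\pm1\}^n$ is updated by
\begin{equation}
\sigma(t+1)=\sgn\bigl(J\sigma(t)\bigr),
\end{equation}
where the sign acts on each entry and $\sgn0=1$. For a single step we allow $J$ to be an $m\times n$ matrix with $m\le n$. The recurrent network has $m=n$.

A random matrix $J$ is \emph{isotropic} if $JU$ has the law of $J$ for every fixed orthogonal $U$. Equivalently, $J$ has the law of $AO$, where $O$ is Haar distributed on the orthogonal group and $A$ is any matrix independent of $O$. An isotropic $J$ is \emph{bi-invariant} if its law is also invariant under orthogonal maps on the left. The Gaussian ensemble is bi-invariant. So is the \emph{orthogonal ensemble}, defined by $A=(I_m\ \,0)$.

A uniformly oriented hyperplane separates two vectors at angle $\vartheta$ with probability $\vartheta/\pi$. Hence, for every isotropic ensemble with nonzero rows, two states with overlap $q=\sigma\cdot\sigma'/n$ have successors with mean overlap $\varphi(q)=(2/\pi)\arcsin q$. All these ensembles therefore share the distance law of Ref.~\cite{TH}.

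We write $S[\cdot]$ for Shannon entropy and $\MI$ for mutual information, both in nats. For uniform $\sigma$ independent of $J$, we study
\begin{equation}\label{eq:S}
S_n=S[\sgn(J\sigma)\mid J]=n\ln2-\E\ln d_J(\sigma),
\end{equation}
where $d_J(\sigma)$ is the number of states with the same successor as $\sigma$.

\section{Mean-field analysis}
\label{Theory}

Let $Dz$ be the standard Gaussian measure, and let $H(q)=-\frac{1+q}2\ln\frac{1+q}2-\frac{1-q}2\ln\frac{1-q}2$. For $\gamma\ge0$ and $0<V\le1$, define
\begin{equation}
I(\gamma)=\gamma-\int Dz\,\ln\cosh(\gamma+\sqrt\gamma z),\qquad
K(V)=\int Dz\,H\!\left(\operatorname{erf}\Bigl(z\sqrt{\tfrac{1-V}{2V}}\Bigr)\right),
\end{equation}
and put $K(0)=0$. Thus $I(\gamma)$ is the information carried by a fair sign through Gaussian noise of variance $1/\gamma$. The function $K(V)$ is the entropy of the sign of a standard Gaussian variable that is known up to an independent part of variance $V$. For $0\le V\le1$ set
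\begin{equation}
\psi(\gamma,V)=I(\gamma)-\tfrac12\ln(1+\gamma V),\qquad \Psi(V)=\sup_{\gamma\ge0}\psi(\gamma,V).
\end{equation}

\begin{theorem}\label{main}
Let $n\to\infty$ with $m\le n$ and $m/n\to\rho\in(0,1]$, and define
\begin{equation}\label{eq:star}
S_*(\rho)=\min_{0\le V\le1}\bigl[\rho K(V)+\Psi(V)\bigr].
\end{equation}
Every sequence of isotropic ensembles satisfies $\limsup S_n/n\le S_*(\rho)$. The orthogonal ensemble satisfies $\lim S_n/n=S_*(\rho)$.
\end{theorem}

At $\rho=1$, eliminating the auxiliary variables from the replica expression of Ref.~\cite{SK} leaves a stationary value of $K(V)+\psi(\gamma,V)$, in agreement with Eq.~(\ref{eq:star}).

We first record the properties of $\Psi$. Let $M(\gamma)$ be the mean posterior variance of the sign in the scalar channel. It is known that $I'=M/2$, and that $-M'$ is the mean square of the posterior variance~\cite{GWSV}. For $\gamma>0$ that variance is not constant, so $M'<-M^2$. Since $M$ decays exponentially, $1/M(\gamma)-\gamma$ increases strictly from $1$ to $\infty$. Now $\partial_\gamma\psi>0$ exactly when $1/M-\gamma<1/V$. For $0<V\le1$ the maximizer $\gamma_V$ is therefore unique and continuous in $V$, and
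\begin{equation}\label{eq:kappa}
\Psi'(V)=-\frac{\kappa_V}2,\qquad \kappa_V=\frac{\gamma_V}{1+\gamma_VV},\qquad \kappa_1=0,\qquad \lim_{V\to0}\kappa_V=\infty.
\end{equation}
Moreover, $\Psi$ is continuous on $[0,1]$, with $\Psi(0)=\ln2$ and $\Psi(1)=0$.

The proof exchanges partly known Gaussian inputs for binary ones, one at a time, in the manner of Lindeberg. Such Gaussian substitutes are familiar from the expectation-consistent approximation~\cite{OW}. Isotropy turns the input being exchanged into a random projection of the remaining Gaussian block, and such projections are nearly Gaussian~\cite{DF}. Reeves and Pfister used this fact for posterior distributions in the case of independent entries~\cite{RP}. To obtain the concentration that it requires, we work at a minimum over $V$, adapting Mourrat's use of contact points~\cite{Mo}.

Fix $\eta\in(0,1/2)$ and a deterministic $A$, and let $J=AO$. For $0\le k\le k_1=n-1-\lceil\eta n\rceil$, put $N=N_k=n-1-k$. \emph{System $k$} has an input $x\in\mathbb R^n$, independent of $O$, with independent coordinates of three kinds:
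\begin{itemize}
\item $x_1,\dots,x_k$ are fair signs;
\item $x_j=\omega_j+\sqrt V\zeta_j$ for $k<j<n$, where $\omega_j$ and $\zeta_j$ are independent centered Gaussians of variances $1-V$ and $1$;
\item $x_n=n^{3/8}\sqrt\xi$, where $\xi$ has a fixed smooth density with compact support in $(0,1)$.
\end{itemize}
The last coordinate will absorb the change of $|x|^2$ caused by an exchange. Let $u=x+\sqrt\eta\,g$, with an independent standard Gaussian vector $g$. The output $y$ is $\sgn(Ju)$, with each entry then flipped independently with probability $\eta$. Define
\begin{equation}\label{eq:G}
F_k(V)=\MI(x;y\mid\omega,x_n,O),\qquad G_k=\min_{0\le V\le1}\bigl[F_k(V)+N_k\Psi(V)\bigr].
\end{equation}
Constants $C$ may depend on $\eta$. All estimates are uniform in $A$, $m$, $k$ and $V$, and $o(1)$ refers to $n\to\infty$.

\begin{lemma}\label{ends}
There is a function $\epsilon(\eta)$, tending to zero with $\eta$, such that for large $n$
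\[
|F_{k_1}(V)-S_n|\le\epsilon(\eta)n,\qquad F_0(V)\le mK(V)+\epsilon(\eta)n .
\]
For the orthogonal ensemble, also $F_0(V)\ge mK(V)-\epsilon(\eta)n$.
\end{lemma}

\begin{lemma}\label{apriori}
Each $F_k$ is continuously differentiable, with $0\le F_k'\le N_k/(2\eta)$. For $k<k_1$, we have $|F_{k+1}-F_k|\le C$.
\end{lemma}

\begin{lemma}\label{step}
Fix $V_0>0$ and $C_0<\infty$. If $k<k_1$, $V\in[V_0,1]$ and $F_k(V)+N_k\Psi(V)\le G_k+C_0$, then
\[
F_{k+1}(V)-F_k(V)\le\Psi(V)+o(1).
\]
For the orthogonal ensemble, the left side equals $\Psi(V)+o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $V_k$ attain the minimum in Eq.~(\ref{eq:G}). By Eq.~(\ref{eq:kappa}) we can choose $V_0$ so that $\kappa_V>1/\eta$ on $(0,V_0)$. By Lemma~\ref{apriori}, the function being minimized decreases strictly there, so $V_k\ge V_0$. The functions minimized at $k$ and $k+1$ differ by at most $C+\ln2$. Thus both $V_k$ and $V_{k+1}$ satisfy the hypothesis of Lemma~\ref{step} for system $k$, with $C_0=2(C+\ln2)$. Applying it at $V_k$ gives
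\[
G_{k+1}\le F_{k+1}(V_k)+(N_k-1)\Psi(V_k)\le G_k+o(1).
\]
For the orthogonal ensemble, applying it at $V_{k+1}$ gives
\[
G_{k+1}=F_k(V_{k+1})+N_k\Psi(V_{k+1})+o(1)\ge G_k-o(1).
\]
Summing over $k$ yields $G_{k_1}\le G_0+o(n)$ in general, and $G_{k_1}=G_0+o(n)$ in the orthogonal case.

By Lemma~\ref{ends}, $|G_{k_1}-S_n|\le\epsilon(\eta)n+\lceil\eta n\rceil\ln2$ and $G_0/n\le S_*(\rho)+\epsilon(\eta)+o(1)$. In the orthogonal case we also have $G_0/n\ge S_*(\rho)-\epsilon(\eta)-o(1)$. The upper bound is uniform in $A$, so it can be averaged over a random $A$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{State concentration}
\label{Stcon}

In this section and the next, $m=n$ and $S_*=S_*(1)$. Let $p_t$ be the probability, averaged over the ensemble, that two independent uniform states coincide after $t$ steps.

\begin{corollary}\label{cor}
We have $S_*<\ln2$. For every sequence of isotropic ensembles and every $t\ge1$,
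\[
\E\ln d_J(\sigma)\ge(\ln2-S_*-o(1))n,\qquad p_t\ge e^{-(S_*+o(1))n}.
\]
The first bound is attained by the orthogonal ensemble. The second holds whether the couplings are kept fixed or redrawn at each step.
\end{corollary}

\begin{proof}
As $V\to1$, we have $K(V)=\ln2-(1-V)/\pi+o(1-V)$, while $\Psi(V)=o(1-V)$ by Eq.~(\ref{eq:kappa}). Hence $S_*<\ln2$. The statements about $d_J$ follow from Theorem~\ref{main} and Eq.~(\ref{eq:S}). Merged states stay merged, so Jensen's inequality gives $p_t\ge p_1=2^{-n}\E\,d_J(\sigma)\ge e^{-S_n}$.
\end{proof}

Independent Gaussian couplings are strictly suboptimal. For them, $S_n/n$ converges to~\cite{BKMMZ}
\[
S_{\rm G}=\inf_{0\le V\le1}\,\sup_{\gamma\ge0}\bigl[K(V)+I(\gamma)-\gamma V/2\bigr].
\]
Since $K+\Psi$ equals $\ln2$ at both end points, $S_*$ is attained at an interior $V$. At that $V$ the supremum above is attained at some $\gamma>0$, where $\gamma V>\ln(1+\gamma V)$. Therefore $S_{\rm G}<S_*$.

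Numerical evaluation gives $S_{\rm G}\approx0.587$ and $S_*\approx0.654$, the latter at $V\approx0.47$ and $\gamma\approx1.87$. No proof in this paper uses a decimal value. On the logarithmic average, a state shares its successor with about $e^{0.106n}$ others in a Gaussian network. Orthogonal couplings reduce this to about $e^{0.039n}$, and no isotropic ensemble has a smaller exponent.

\section{Limits of the Markovian theory of attractors}
\label{Att}

If an isotropic $J$ is redrawn at each step, the overlap is exactly a Markov chain. For Gaussian couplings its kernel is the binomial kernel of Ref.~\cite{TH}. We write $W_\perp(q'|q)$ for the kernel of the orthogonal ensemble, and $p_t^\perp$ for its concentration probability. This kernel is defined for all $q\in[-1,1]$, as the law of the overlap of the signs of a uniformly oriented pair of vectors with cosine $q$.

\begin{theorem}\label{markov}
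Let $n\ge2$, and let the couplings be redrawn independently at each step.

(a) Every bi-invariant ensemble satisfies $p_t\ge\bigl(2/(\pi\sqrt n)\bigr)^t\,p_t^\perp$.

(b) We have $p_1^\perp\le2^{-n}+e\pi n^2e^{n\alpha_\perp}$, where
\[
\alpha_\perp=\sup_{a\ge0}\,\inf_{b\le a}\left[H(\tanh a)+\ln\cosh(a-b)+\ln\frac{1+\varphi(\tanh b)}4\right].
\]
\end{theorem}

\begin{proof}
Let $(e_1,e_2)$ be a uniformly random orthonormal pair. Almost surely, each coordinate of $e_1\cos\vartheta+e_2\sin\vartheta$ changes sign once as $\vartheta$ goes from $0$ to $\pi$. Thus $W_\perp(\cdot|q)$ is stochastically increasing in $q$. It follows that the probability $f_t^\perp(q)$ of reaching overlap $1$ from $q$ within $t$ steps is nondecreasing in $q$.

(a) Take two states at angle $\vartheta\in(0,\pi)$. In their plane, measure directions $\chi$ modulo $\pi$ from the direction that $J$ stretches most. Then $J$ acts by $\chi\mapsto\arctan(\lambda\tan\chi)$ with $0\le\lambda\le1$. It does not lengthen an arc that contains $0$ and lies in $(-\pi/2,\pi/2)$. By isotropy, the arc between the states is in this position with probability $\min(\vartheta,\pi-\vartheta)/\pi$. This is at least $c=2/(\pi\sqrt n)$, because $\arccos(1-2/n)\ge2/\sqrt n$. The angles $0$ and $\pi$ are preserved, and the case $J=0$ is trivial.

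By invariance on the left, the next overlap has law $W_\perp(\cdot|\hat q)$ given the cosine $\hat q$ of the two field vectors. Let $f_t$ be the analog of $f_t^\perp$ for the given ensemble. If $f_t\ge c^tf_t^\perp$, then
\[
f_{t+1}(q)\ge c^t\,\E f_{t+1}^\perp(\hat q)\ge c^{t+1}f_{t+1}^\perp(q).
\]
Induction from $f_0=f_0^\perp$, followed by averaging over the initial overlap, proves (a).

(b) Vectors with a negative inner product lie in different orthants, so consider $q=\tanh a$ with $a\ge0$. Let $b\le a$, and let $g,g'$ be independent standard Gaussian vectors. The vectors $e^bg\pm g'$ have the same signs with probability $[(1+\varphi(\tanh b))/2]^n$. Their cosine is at least $q$ whenever $\ln(|g|/|g'|)\ge a-b$. This logarithm has density $c_n\cosh^{-n}z$ with $c_n\ge1/\pi$. Integrating over an interval of length $1/n$ shows that the event has probability at least $(e\pi n)^{-1}\cosh^{-n}(a-b)$. By monotonicity,
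\[
W_\perp(1|q)\le e\pi n\,\cosh^n(a-b)\left[\frac{1+\varphi(\tanh b)}2\right]^n .
\]
An initial overlap $q$ has probability at most $e^{n(H(q)-\ln2)}$. Summing over $q$, with $q=1$ counted separately, proves (b).
\end{proof}

Numerically $\alpha_\perp\approx-0.635$. The best one-step exponent of $p_1$ over all isotropic ensembles thus lies between about $-0.654$ and $-0.635$, whereas the Gaussian value is about $-0.536$.

Refs.~\cite{BP,TH} convert the long-time exponent $\alpha(1)$ of $p_t$ into a cycle length $e^{-\alpha(1)n/2}$. That conversion is heuristic. Corollary~\ref{cor} bounds what it can predict for an isotropic ensemble: the growth rate cannot exceed $S_*/2\approx0.327$. This compares with $0.228$ for Gaussian couplings and $0.347$ for a random Boolean network.

\section{Conclusion}
\label{Conc}

We have found the smallest mean entropy loss, to leading order in $n$, that an isotropically connected threshold network can have in one step from a uniform state. Orthogonal couplings attain it. They remove almost two thirds of the loss of the Gaussian network, and the remainder is unavoidable in this class.

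Several questions are left open. We have not treated more outputs than inputs, where the conjecture of Ref.~\cite{SK} concerns orthogonal columns. We do not know whether the bound $S_*$ holds for all deterministic matrices with unit rows and uniformly small entries, or whether Theorem~\ref{markov}(a) needs invariance on the left. It also remains to be proved that orthogonal couplings lengthen the cycles of a fixed network.

\appendix

\section{End points of the interpolation}

We prove Lemma~\ref{ends} from two observations. First, if two vectors independent of $O$ make a mean angle $\vartheta$, their images under $\sgn(J\,\cdot)$ differ in any given entry with probability at most $\vartheta/\pi$. Second, suppose two random sign vectors of length $m$ differ in each entry with probability at most $\varepsilon\le1/2$. Then their entropies, conditional on any common variable, differ by at most $mH(1-2\varepsilon)$, since this bounds the entropy of their entrywise product.

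We have
\begin{equation}\label{eq:Fent}
F_k(V)=S[y\mid\omega,x_n,O]-S[y\mid x,O].
\end{equation}
By the law of large numbers, the mean angle between $u$ and $x$ is $O(\sqrt\eta)$ for large $n$, with an absolute constant. Comparing $y$ with $\sgn(Jx)$ bounds the last term by $n\epsilon_0(\eta)$, where $\epsilon_0(\eta)\to0$ as $\eta\to0$.

For $k=k_1$, extend $x_1,\dots,x_k$ by independent signs to a uniform state $\sigma$. It is independent of $(\omega,x_n,O)$, and its mean angle with $u$ is $O(\sqrt\eta)$. After enlarging $\epsilon_0$, the first term of Eq.~(\ref{eq:Fent}) is therefore within $n\epsilon_0(\eta)$ of $S_n$.

For $k=0$, let $x'$ be $x$ with its last coordinate replaced by an independent $\omega_n+\sqrt V\zeta_n$. Its mean angle with $u$ is again $O(\sqrt\eta)$. Additional conditioning on $\omega_n$ does not change the first term of Eq.~(\ref{eq:Fent}), so that term is within $n\epsilon_0(\eta)$ of $S[\sgn(Jx')\mid\omega_1,\dots,\omega_n,O]$. Each nonzero row gives an output of conditional entropy $K(V)$, so the total is at most $mK(V)$. For orthonormal rows the outputs are conditionally independent, and equality holds. This proves the lemma with $\epsilon=2\epsilon_0$.

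\section{Fluctuations of the Gaussian block}
\label{Heat}

Fix $k$, and let $B$ be a standard Brownian motion in $\mathbb R^N$. We realize $\omega$ as $B_{1-V}$, the Gaussian block of $x$ as $B_1$, and the same block of $u$ as $B_{1+\eta}$. For $0\le r\le1$, put $\tau_r=1+\eta-r$. Let $\D_r$ consist of $y$, $x_n$, $O$ and the path of $B$ up to time $r$.

Let $Z_r(b)$ be the probability of the observed $y$ given $B_r=b$, $x_n$ and $O$. It is a Gaussian smoothing, of variance $\tau_r\ge\eta$, of a function with values in $[\eta^m,1]$. It therefore solves the backward heat equation, and $\ln Z_r$ has bounded derivatives. Put
\[
v_r=\nabla\ln Z_r(B_r),\qquad \Gamma_r=\nabla^2\ln Z_r(B_r).
\]
Differentiating the Gaussian kernel gives the conditional mean and covariance of $B_{1+\eta}$ given $\D_r$:
\begin{equation}\label{eq:post}
\hat u_r=B_r+\tau_rv_r,\qquad \Sigma_r=\tau_r(I_N+\tau_r\Gamma_r).
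\end{equation}

Given $(y,x_n,O)$, the process $B$ is a Doob transform, $dB=v\,dr+d\tilde B$ with $\tilde B$ a Brownian motion. Here $v$ is F\"ollmer's drift (see Ref.~\cite{Le}). It\^o's formula gives
\begin{equation}\label{eq:ito}
d\ln Z_r(B_r)=\tfrac12|v_r|^2dr+v_r\cdot d\tilde B_r,\qquad dv_r=\Gamma_r\,d\tilde B_r,\qquad d\hat u_r=(I_N+\tau_r\Gamma_r)\,d\tilde B_r .
\end{equation}
Thus $v$ is a martingale, and $D(r)=\E|v_r|^2/N$ is continuous and nondecreasing. Jensen's inequality and Eq.~(\ref{eq:post}) give $D(r)\le1/\tau_r\le1/\eta$. In Eq.~(\ref{eq:Fent}) the first term is $-\E\ln Z_{1-V}(B_{1-V})$ and the second does not depend on $V$. Hence
\begin{equation}
F_k'(V)=\tfrac N2D(1-V),
\end{equation}
which proves the first statement of Lemma~\ref{apriori}.

Now assume the hypothesis of Lemma~\ref{step}, and set $r=1-V$ and $\delta=n^{-1/16}$. Note that $N\delta\to\infty$, and that $\kappa_V$ is uniformly continuous on $[V_0/2,1]$. Comparing $F_k+N\Psi$ at $V$ and at $V-2\delta$ gives
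\[
\frac{D(r)+D(r+\delta)}2\le\frac1{2\delta}\int_r^{r+2\delta}D(r')\,dr'\le\kappa_V+o(1).
\]
If $V+\delta\le1$, comparison with $V+\delta$ gives $D(r)\ge\kappa_V-o(1)$. If $V+\delta>1$, the same bound holds because $\kappa_V=o(1)$. Consequently
\begin{equation}\label{eq:flat}
D(r)=\kappa_V+o(1),\qquad \E|v_{r+\delta}-v_r|^2=\int_r^{r+\delta}\E\|\Gamma_{r'}\|_F^2\,dr'=o(N),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

Choose $r'\in[r,r+\delta]$ with $\E\|\Gamma_{r'}\|_F^2\le N/\delta$, which is possible for large $n$. Then $\E\|\Sigma_{r'}\|_F=o(N)$. Equations~(\ref{eq:ito}) and~(\ref{eq:flat}) also give $\E|\hat u_{r'}-\hat u_r|^2=o(N)$. The law of total covariance reads
\[
\Sigma_r=\E\bigl[\Sigma_{r'}+(\hat u_{r'}-\hat u_r)(\hat u_{r'}-\hat u_r)^T\mid\D_r\bigr],
\]
and we conclude that
\begin{equation}\label{eq:cov}
\E\|\Sigma_r\|_F=o(N).
\end{equation}

\section{Exchange of one input}
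\label{Exchange}

\emph{Reduction to a scalar channel.} Let $i=k+1$ and $b=\omega_i$. Let $T$ consist of $y$, $x_n$, $O$ and the variables $\omega_{>i}$. In systems $k$ and $k+1$, the data $T$ are produced from $u_i=x_i+\sqrt\eta\,g_i$ by the same kernel.

Fix the values of $x_i$ and $x_n$, and consider the information between $x$ and $y$ given $(\omega_{>i},O)$. It is the same in both systems. It is unchanged by a rotation of the $(i,n)$ plane, because the laws of $O$ and $g$ are invariant. It can thus be written as $f(x_i^2+x_n^2)$, with $0\le f\le n\ln2$. The chain rule gives
\begin{equation}\label{eq:chain}
F_k=\MI_k(x_i;T\mid b)+\E f(x_i^2+x_n^2),\qquad F_{k+1}=\MI_{k+1}(x_i;T)+\E f(1+x_n^2),
\end{equation}
where the subscript on $\MI$ names the system.

The second derivative of the density of $x_n^2$ has $L^1$ norm $O(n^{-3/2})$. Hence $a\mapsto\E f(a+x_n^2)$ has second derivative $O(n^{-1/2})$. In system $k$, the variable $x_i^2$ has mean $1$ and variance $2$. By Taylor's formula, the two terms containing $f$ differ by $O(n^{-1/2})$. The other two terms are nonnegative and at most $\frac12\ln(1+1/\eta)$ and $\ln2$, respectively. This completes the proof of Lemma~\ref{apriori}.

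\emph{The limiting posterior.} Assume the hypothesis of Lemma~\ref{step}, and work in system $k$ with $r=1-V$ and $\tau=V+\eta$. To prove the lemma with a uniform error, it suffices to show that every admissible sequence of parameters has a subsequence along which the conclusion holds. We may therefore assume that $V$ converges, and that $\kappa=|v_r|^2/N$ converges in law. We use the same letters for the limits.

Let $X^1,X^2,\dots$ be conditionally independent samples of $X=B_{1+\eta}-\omega$ given $\D_r$. Each pair $(\omega,X^a)$ has the law of $(\omega,X)$. Thus, in probability,
\[
|\omega|^2/N\to1-V,\qquad |X^a|^2/N\to\tau,\qquad \omega\cdot X^a/N\to0 .
\]
For $a\ne a'$, the product $X^a\cdot X^{a'}$ has conditional mean $N\tau^2\kappa$ and conditional variance at most $\|\Sigma_r\|_F^2+2N\tau^2\kappa\|\Sigma_r\|_F$. By Eq.~(\ref{eq:cov}), $X^a\cdot X^{a'}/N-\tau^2\kappa\to0$ in probability. In particular the limit satisfies $\kappa\le1/\tau$.

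Rotating the Gaussian block, and applying the inverse rotation to the corresponding columns of $O$, preserves the model and the output. The joint law of $(\omega,X^1,X^2,\dots)$ is therefore invariant under simultaneous rotations. Its first coordinates have the law of the projections on an independent uniform unit vector. Writing that vector as a normalized Gaussian vector shows that they converge, in finite-dimensional distributions, to
\begin{equation}\label{eq:array}
b,\qquad X_i^a=\tau\sqrt\kappa\,z_0+\sqrt{\tau-\tau^2\kappa}\;z_a\quad(a\ge1).
\end{equation}
Here the $z_a$ are standard Gaussians, and $b,\kappa,z_0,z_1,\dots$ are independent.

Define $\gamma\in[0,1/\eta]$ by $\kappa=\gamma/(1+\gamma V)$. Consider the channel that draws $\gamma$ independently of its input, reveals it, and reveals $u_i$ with extra Gaussian noise of variance $1/\gamma-\eta$ (no observation if $\gamma=0$). The array~(\ref{eq:array}) is exactly the array of posterior samples of $u_i-b$ for this channel. Its two informations in Eq.~(\ref{eq:chain}) are $\E\frac12\ln(1+\gamma V)$ and $\E I(\gamma)$.

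\emph{Convergence of the informations.} Let $\mathcal N_a$ be the centered Gaussian density of variance $a$. In system $k$ put
\[
L(s)=\frac{\mathcal N_\eta(u_i-s)}{\mathcal N_\tau(u_i-b)},\qquad \ell(s)=\E[L(s)\mid b,T].
\]
Then $\ell(s)$ is the density of the law of $T$ given $x_i=s$, relative to its law given $b$. Let $s'=b+\sqrt Vz'$, with a fresh standard Gaussian $z'$. We have
\begin{equation}\label{eq:infos}
\MI_k(x_i;T\mid b)=\E\,\ell(s')\ln\ell(s'),\qquad \MI_{k+1}(x_i;T)=\E\,\Lambda\bigl(\ell(1),\ell(-1)\bigr),
\end{equation}
where $\Lambda(a,a')=\frac a2\ln\frac{2a}{a+a'}+\frac{a'}2\ln\frac{2a'}{a+a'}$ is continuous and lies between $0$ and $a+a'$. The same formulas hold for the limiting channel.

Since $\tau\ge\eta+V_0$, the function $L(s)$ is continuous and bounded in $u_i$, locally uniformly in $(s,b,V)$. The average of $L(s)$ over $R$ posterior samples approximates $\ell(s)$ with conditional variance at most $(\sup L)^2/R$. Letting $n\to\infty$ and then $R\to\infty$, Eq.~(\ref{eq:array}) shows that $(\ell(1),\ell(-1),\ell(s'))$ converges in law to its counterpart for the limiting channel.

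It remains to check uniform integrability. The laws of $L(\pm1)$ and $L(s')\ln L(s')$ depend only on $V$, and do so continuously. These variables are bounded below and have the continuous means $1$ and $\frac12\ln(1+V/\eta)$. They are therefore uniformly integrable for $V\in[V_0,1]$, and so are all their conditional expectations. By Jensen's inequality,
\[
-1/e\le\ell(s')\ln\ell(s')\le\E[L(s')\ln L(s')\mid b,T,s'].
\]
Both expectations in Eq.~(\ref{eq:infos}) thus converge, and
\begin{equation}\label{eq:limit}
F_{k+1}(V)-F_k(V)\longrightarrow\E\,\psi(\gamma,V)\le\Psi(V).
\end{equation}
This is the inequality in Lemma~\ref{step}.

\section{Self-averaging for orthogonal couplings}

Let $A=(I_m\ \,0)$. To obtain equality in Eq.~(\ref{eq:limit}), we show that $\kappa-\kappa_V\to0$ in probability. The first step is the estimate
\begin{equation}\label{eq:conc}
\E\bigl|\ln Z_r(B_r)-\E\ln Z_r(B_r)\bigr|\le Cn^{7/8}\qquad(0\le r\le1).
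\end{equation}

Given $(x,O)$, the outputs are independent, with probabilities $w(y_j(Ox)_j)$. Here $w(z)=\eta+(1-2\eta)\Phi(z/\sqrt\eta)$, and $\Phi$ is the Gaussian distribution function. With $V=1-r$,
\[
Z_r(\omega)=\E'\prod_{j\le m}w\bigl(y_j(Ox')_j\bigr),\qquad x'=(\sigma',\,\omega+\sqrt V\zeta',\,x_n),
\]
where $\E'$ averages over fresh signs $\sigma'$ and standard Gaussians $\zeta'$. Both $w$ and $\ln w$ are bounded and Lipschitz. Hence $\ln Z_r$ changes by at most $C$ when one $y_j$ is flipped, and it is $C\sqrt n$-Lipschitz in $(\omega,x_n)$.

Let $\langle\cdot\rangle$ denote $\E'$ tilted by the product above. The product lies in $[\eta^n,1]$, so $\langle|\zeta'|^2\rangle\le4\ln\langle e^{|\zeta'|^2/4}\rangle\le Cn$. The gradient of $\ln Z_r$ in $O$ therefore has Frobenius norm at most $C\sqrt n\,\langle|x'|\rangle\le C\sqrt n(\sqrt n+|\omega|)$.

Reversing one of the first $n-1$ coordinates of $x$, $g$ and $\omega$, together with the matching column of $O$, leaves $y$ and $Z_r$ unchanged. In computing the law of $\ln Z_r$, we may thus take all binary inputs equal to $1$ and $O$ uniform on $SO(n)$.

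By the Efron--Stein inequality, the variance of $\ln Z_r$ over $y$ is at most $Cn$. Its average over $y$ depends on the true fields $(Ox)_j$ with partial derivatives bounded by $C$. That average is therefore $C\sqrt n$-Lipschitz in $(x,\omega)$, and $C\sqrt n(\sqrt n+|\omega|+|x|)$-Lipschitz in $O$. A function on $SO(n)$ with Lipschitz constant $\lambda$ in the Frobenius norm has variance at most $C\lambda^2/n$~\cite{Me}. Together with the Gaussian Poincar\'e inequality, this gives a total variance of at most $Cn$ for fixed $x_n$. Finally, varying $x_n$ over $[0,n^{3/8}]$ changes the conditional mean by at most $Cn^{7/8}$. This proves Eq.~(\ref{eq:conc}).

Now assume the hypothesis of Lemma~\ref{step}, and integrate the first identity in Eq.~(\ref{eq:ito}) from $r=1-V$ to $r+\delta$. The stochastic integral has second moment at most $N\delta/\eta$. By Eq.~(\ref{eq:flat}) and the Cauchy--Schwarz inequality, $\E\bigl||v_{r'}|^2-|v_r|^2\bigr|=o(N)$ throughout the interval. Hence
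\[
\E\left|\kappa-\frac2{N\delta}\ln\frac{Z_{r+\delta}(B_{r+\delta})}{Z_r(B_r)}\right|=o(1).
\]
Since $n^{7/8}/(N\delta)\to0$, Eq.~(\ref{eq:conc}) gives $\E|\kappa-\E\kappa|\to0$. By Eq.~(\ref{eq:flat}), $\E\kappa=D(r)=\kappa_V+o(1)$. The variable $\gamma$ in Eq.~(\ref{eq:limit}) therefore equals $\gamma_V$ almost surely, and the limit is $\Psi(V)$. This completes the proof of Lemma~\ref{step}.

\end{document}
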